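# Speed-Limited in the Plane but Not in Space: Nearly Straight Multi-Link Magnetic Head Swimmers with Generic Drag

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microswimmer with a magnetic head and a passive elastic flagellum is driven only by a torque on its head. This paper asks whether a stronger field can make it swim arbitrarily fast. We use the $N$-link model with resistive force theory. In the plane, as long as the flagellum stays nearly straight, the mean speed is bounded independently of the field. In space there is no such bound, provided that $N\ge2$, that the drag ratio of the links is neither $1$ nor $4$, and that the head drag is isotropic or avoids finitely many anisotropic values. Under these assumptions the top speed grows linearly with the field. Moreover, a strong enough field makes the swimmer track any continuous path of positions and orientations in any prescribed time, with exact endpoints and arbitrarily small error and bending.

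## I. Introduction

At low Reynolds number, a body that retraces its own deformations does not advance [3]. A magnetic head carrying an elastic flagellum escapes this constraint because the flagellum lags behind the head. The lag is governed by an elastic relaxation time, which does not depend on the field. One may therefore expect the swimmer to have a speed limit that no field can overcome.

Controllability results for magneto-elastic swimmers are mostly local and planar. Swimmers with magnetized links are studied in [5], [6], and general quadratic obstructions in [7]–[9]. Palazzolo, Binois and Giraldi [1] treat the swimmer whose head alone is magnetized. They obtain an obstruction to small-time local controllability for two links in the plane, and leave the spatial system open. They also observe numerically that paths can be tracked at the price of large transverse motions; see also [2]. The numerically optimized fields of [4] are non-planar and outperform sinusoidal actuation. In space, controllability is known for $N$-link swimmers whose joints are all actuated [10], and the Lie structure of chains that cannot slip sideways is well understood [11]. Neither setting covers a passive chain in a fluid.

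In this paper we show that the expected speed limit holds for a nearly straight swimmer in the plane. We then show that it fails in space for every $N\ge2$, under the assumptions on the drag stated in Section III. With strong fields, the spatial swimmer can follow any rigid motion, including sideways and tail-first motion, while remaining almost straight. We also identify exceptional swimmers that keep a speed limit in space.

It is classical that large controls can overcome a drift [13], [16]. The difficulty is to compute the Lie algebra of two vector fields in dimension $2N+6$, for all $N$. Such ranks are often found by letting a physical parameter tend to a limit, as in [15]. We instead fix the parameters and send the links to infinity, one at a time, in the complexified configuration space. This gives an induction on $N$ that can be checked by hand.

Section II describes the model. Section III gives the assumptions and the classical results we use. Section IV states the main results, Section V proves them, and Section VI concludes.

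## II. Mathematical Modeling

We use the three-dimensional balance laws of [1]. All physical parameters are positive.

### A. Swimmer's parametrization

The head has radius $r$, center $X$ and orientation $R\in SO(3)$. Its axis $e_0$ is the first column of $R$. The flagellum has $N$ links of length $l=L/N$ and directions $e_1,\dots,e_N\in S^2$. The joints and the points of link $j$ are
$$X_1=X-re_0,\qquad X_{j+1}=X_j-le_j,\qquad x_j(\sigma)=X_j-\sigma e_j\quad(0\le\sigma\le l).$$

A state $q\in\mathcal Q=SE(3)\times(S^2)^N$ consists of the *pose* $(X,R)$ and the *shape* $\psi=(R^\top e_j)_{j=1}^N$. Its *bending* is the largest angle between $e_{j-1}$ and $e_j$, for $1\le j\le N$. A *rest state* has zero bending and is identified with its pose. We fix Riemannian distances on $SE(3)$ and $\mathcal Q$.

### B. Swimmer dynamics

Let $P_j=e_je_j^\top$ and $P_j^\perp=I-P_j$. The drag matrices are $D_0=k^h_\parallel P_0+k^h_\perp P_0^\perp$ for the head and $D_j=k_\parallel P_j+k_\perp P_j^\perp$ for the links. With $\Omega$ the angular velocity of the head, the dissipated power is
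$$r\,\dot X\cdot D_0\dot X+r^3k_r|\Omega|^2+\sum_{j=1}^N\int_0^l\dot x_j\cdot D_j\dot x_j\,d\sigma .$$
This form is positive definite, so it is a Riemannian metric on $\mathcal Q$. By virtual work, the force and torque balances in a uniform field $B(t)$ are the gradient flow
$$\dot q=-\nabla\Big(k_{\rm el}\sum_{j=1}^N(1-e_{j-1}\cdot e_j)-m\,B\cdot e_0\Big).\tag{1}$$

The component of $B$ along $e_0$ has no effect. Writing $B=R\,(0,u_1,u_2)^\top$ gives
$$\dot q=F_0(q)+u_1F_1(q)+u_2F_2(q),\tag{2}$$
where the $F_i$ are analytic and invariant under rigid motions. In particular, the shape obeys a closed control system. The plane field $\Delta=\operatorname{Span}(F_1,F_2)$ is the orthogonal complement of $\{\dot e_0=0\}$.

Spinning the head about $e_0$ changes neither the metric nor the energy. Hence (1) descends to $\mathcal Q'=\mathbb R^3\times(S^2)^{N+1}$, with variables $(X,e_0,\dots,e_N)$. We write $\Delta'$ for the image of $\Delta$. It is spanned by the three fields that multiply the laboratory components of $B$.

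A motion is *planar* if $X$, $B$ and all the $e_j$ stay in a fixed plane.

## III. Theoretical Framework

### A. Preliminaries

**Assumption 1.** $N\ge2$ and $k_\perp/k_\parallel\notin\{1,4\}$.

**Assumption 2.** Either $k^h_\parallel=k^h_\perp$ or, more generally, $k^h_\parallel$ lies outside the finite set given by Proposition 2.

Assumption 1 covers the whole slender-body range $1<k_\perp/k_\parallel\le2$. Isotropic head drag is that of a sphere, and is the choice made in [2].

### B. Notations

We extend the dot product bilinearly to $\mathbb C^3$ and set $S^2_{\mathbb C}=\{e:e\cdot e=1\}$. A vector $a$ is described by its components
$$(a^0,a^+,a^-)=\Big(a_1,\ \frac{a_2+ia_3}{\sqrt2},\ \frac{a_2-ia_3}{\sqrt2}\Big),\qquad a\cdot b=a^0b^0+a^+b^-+a^-b^+ .$$
The generators of the action of $SE(3)$ are called *rigid fields*.

### C. Definitions

Let $\mathcal V$ be a family of rational vector fields on an irreducible complex variety. We denote by $\operatorname{Lie}(\mathcal V)$ the span of its elements and their iterated brackets over the rational functions. We call $\mathcal V$ *full* if $\operatorname{Lie}(\mathcal V)$ contains every rational vector field.

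The *top speed* $v_{\max}(M,\delta)$ is the supremum of $\limsup_{t\to\infty}|X(t)|/t$ over the solutions of (1) with $|B|\le M$ and bending at most $\delta$.

### D. Theorems

**Theorem 1** (Chow–Rashevskii, in the form of [13]). *Let $Y_1,\dots,Y_d$ be smooth vector fields on a connected manifold $O$, whose Lie algebra spans every tangent space. For all $a,b\in O$ there is a composition of flows in $O$,*
$$\Phi(\mathbf t)=e^{t_kY_{i_k}}\circ\dots\circ e^{t_1Y_{i_1}}(a),$$
*and there is $\mathbf t^*\in\mathbb R^k$, such that $\Phi(\mathbf t^*)=b$ and $d\Phi(\mathbf t^*)$ is onto.*

**Theorem 2** (linear test [14, Ch. 3]). *Suppose that a smooth system has a controllable linearization at an equilibrium with zero control, and let $\tau>0$. Any two states close enough to the equilibrium are joined in time $\tau$ by a control at which the endpoint map is a submersion. This control can be chosen to tend to $0$ in $L^\infty$ as the two states tend to the equilibrium.*

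## IV. Main Results

**Theorem 3** (no speed limit in space). *Suppose that Assumptions 1 and 2 hold, and let $\delta>0$.*

1. *Let $T>0$ and let $g:[0,T]\to SE(3)$ be continuous. There are $M,\eta>0$ with the following property. For all states $q^0,q^1$ within $\eta$ of the rest states $g(0),g(T)$, some field with $|B|\le M$ steers $q^0$ exactly to $q^1$ in time $T$. At every time $t$, the pose is within $\delta$ of $g(t)$ and the bending is less than $\delta$.*

2. *There are $c,C,M_0>0$ such that*
$$cM\le v_{\max}(M,\delta)\le CM\qquad\text{for all }M\ge M_0.$$

In particular, any two rest states can be joined in any positive time.

**Theorem 4** (speed limits). *Let $N\ge1$. There are $\delta_0,C>0$, depending only on the swimmer, such that the following hold for every locally bounded field.*

1. *A planar motion whose bending stays below $\delta\le\delta_0$ satisfies $|X(t)-X(0)|\le C\delta(1+t)$.*

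2. *Suppose that $3k^h_\perp r^3<k_\perp l^3$. A planar motion in which $e_1$ never equals $-e_0$ satisfies $|X(t)-X(0)|\le C(1+t)$.*

3. *Suppose that $k^h_\parallel=k^h_\perp$. Suppose also that $N=1$, or that $k_\perp=k_\parallel$, or that $N=2$ and $k_\perp=4k_\parallel$. Then every motion in space satisfies $|X(t)-X(0)|\le C(1+t)$.*

By part 1, the planar analogue of Theorem 3(1) fails, for small $\delta$, whenever the reference position is not constant. Yet Theorem 3 applies to planar references, and it keeps the centerline of the swimmer in an arbitrarily thin slab around the plane. An arbitrarily small freedom to leave the plane therefore removes the speed limit.

The condition $e_1\ne-e_0$ in part 2 only prevents the first link from sweeping through the head. The inequality in part 2 holds for the parameters of [1, Table I] when $N\le9$.

For an isotropic head, the two theorems decide whether there is a speed limit in space in every case except $k_\perp=4k_\parallel$ with $N\ge3$.

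## V. Proof

Sections A–C show that the brackets of $F_1,F_2$ generate all rigid motions at generic shapes. Section D shows that such shapes can be entered and left. Sections E and F prove the two theorems.

### A. The towed chain

In Sections A–C we normalize $l=k_\perp=1$ and write $\kappa=k_\parallel/k_\perp$.

A chain of $n$ links is described by its front end and its link directions. Its complexified configuration space is $\mathcal C_n=\mathbb C^3\times(S^2_{\mathbb C})^n$. A *towing velocity* is a velocity for which, at each joint and at the front end, the viscous torque on the part behind that point vanishes. Let $V$ be the velocity of the front end and $f=\sum_j\int D_j\dot x_j\,d\sigma$ the towing force.

At a real configuration, the towing velocity is the one that minimizes dissipation for a given $V$. Thus towing velocities form a three-dimensional space, the dissipation equals $f\cdot V$, and $f=ZV$ with $Z$ symmetric positive definite. These objects are rational in the configuration, so they extend to $\mathcal C_n$.

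Split the chain into its first link, of direction $e$, and the *rear* chain, with data $V',f'$. Write $P=ee^\top$. The torque balance at the front end is $P^\perp(V/6+V'/3+f')=0$. Setting $v=-3(V'+2f')$, we obtain
$$\dot e=P^\perp v,\qquad V=V'+\dot e,\qquad f=f'+\kappa PV'+P^\perp V'+\tfrac12\dot e.\tag{3}$$
So the towing velocities of the chain correspond one-to-one to those of the rear. For a single link, $f'=0$ and
$$\dot e=\tfrac32P^\perp V,\qquad f=\kappa PV+\tfrac14P^\perp V=\kappa V+\tfrac{1-4\kappa}{6}\,\dot e.\tag{4}$$

**Lemma 1.** *If $\kappa\ne1/4$, then for every $n\ge1$ the matrix $Z$ is non-scalar at some real configuration.*

*Proof.* For $n=1$ this follows from (4). Suppose that the rear matrix $Z'$ is non-scalar. Take for $e$ an eigenvector of $Z'$ such that the two other eigenvalues are distinct. If $V'\perp e$ and $Z'V'=zV'$, then (3) gives $V=-(2+6z)V'$ and $f=-(\frac12+2z)V'$. So $Z$ has the eigenvalue $(1+4z)/(4+12z)$, which is an injective function of $z$. ∎

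### B. Rank of a constrained chain

Consider a birational change of coordinates that depends rationally on a parameter $\varepsilon\neq0$. A function or field written in the new coordinates is *regular* if it has no pole along $\varepsilon=0$. Let $E$ be $\operatorname{Lie}(\mathcal V)$ in these coordinates, with coefficients allowed to depend rationally on $\varepsilon$. Let $E_0$ be the set of values at $\varepsilon=0$ of the regular elements of $E$.

**Lemma 2.** *$E_0$ is a vector space over the rational functions and is closed under brackets. If it contains every rational field, then $\mathcal V$ is full.*

*Proof.* Brackets do not differentiate $\varepsilon$, so they commute with evaluation at $\varepsilon=0$. A determinant of regular elements of $E$ that is nonzero at $\varepsilon=0$ is nonzero for generic $\varepsilon$. ∎

For $H>0$, put $p=HV+f$. Since $H+Z$ is invertible, $p$ parametrizes the towing velocities. Let $\Sigma_n(H)$ be the plane field on $\mathbb C\times\mathcal C_n$, with extra coordinate $w$, formed by the towing velocities subject to
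$$p^+=0,\qquad \dot w=p^- .$$

**Proposition 1.** *If $n\ge2$, $H>0$ and $\kappa\notin\{1,1/4\}$, then $\Sigma_n(H)$ is full.*

*Proof.* We use induction on $n$, for all $H$ at once. Steps 1–4 are valid for every $n\ge2$.

*Step 1: a frame for the rear.* Substituting $V'=-v/3-2f'$ in (3) gives
$$p=\alpha_1v-\alpha_2f'+\big(e\cdot(\alpha_4f'-\alpha_3v)\big)\,e,\tag{5}$$
where
$$\alpha_1=\tfrac{4H+1}{6},\qquad\alpha_2=2H+1,\qquad\alpha_3=\tfrac{6H+2\kappa+1}{6},\qquad\alpha_4=2(1-\kappa)\ne0 .$$

We have $f'=-Z'(3+6Z')^{-1}v$. By Lemma 1, after a rotation, there is a real rear configuration at which this matrix is $\operatorname{diag}(z_1,z_2,z_3)$, with all $z_i<0$ and $z_2\ne z_3$. At that configuration,
$$2f'^+=(z_2+z_3)v^++(z_2-z_3)v^- .$$
Hence $v^0,v^+,f'^+$ are generically independent linear forms on the towing velocities of the rear. Let $Y_0,Y_1,Y_2$ be the dual basis. These are rational fields on $\mathcal C_{n-1}$.

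Let $\zeta$ be the value of $f'^0$ on $Y_0$, and set
$$c=\alpha_1-\alpha_2\zeta,\qquad \gamma=2\Big(\frac{\alpha_2\alpha_3}{\alpha_4}-\alpha_1\Big),\qquad\theta=\frac{2\alpha_2}{\alpha_4}-1=\frac{2H+\kappa}{1-\kappa}.$$
Here $\gamma$ and $\theta\ne0$ are constants. The function $c$ on $\mathcal C_{n-1}$ is not identically zero, since $\zeta=z_1<0$ at the configuration above.

*Step 2: sending the first link to infinity.* Replace $w$ by $w/\varepsilon$, and introduce coordinates $x,s$ by
$$e^0=x,\qquad e^+=\varepsilon\,\frac{1-x^2}{2s},\qquad e^-=\frac s\varepsilon .$$
Write the rear velocity as $\mu Y_0+\varepsilon(aY_1+bY_2)$, and replace $a,b$ by
$$\lambda=x\mu+sa,\qquad\beta=\alpha_4(x\zeta\mu+sb)-\alpha_3\lambda .$$
With $Y_3=Y_1+(\alpha_3/\alpha_4)Y_2$ and $Y_4=-Y_1-\zeta Y_2$, the rear velocity is exactly
$$\mu Y_0+\frac\varepsilon s\Big(\lambda Y_3+x\mu Y_4+\frac{\beta}{\alpha_4}Y_2\Big).\tag{6}$$

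We have $e\cdot v=\lambda+O(\varepsilon)$ and $e\cdot(\alpha_4f'-\alpha_3v)=\beta+O(\varepsilon)$, where $O(\varepsilon)$ means $\varepsilon$ times a regular expression. Equations (3) and (5) now give
$$\dot x=\mu-x\lambda+O(\varepsilon),\qquad\dot s=-s\lambda+O(\varepsilon),\qquad\dot w=s\beta+O(\varepsilon),\tag{7}$$
and
$$\frac{2s}{\varepsilon}p^+=2s(\alpha_1a-\alpha_2b)+(1-x^2)\beta+O(\varepsilon)=-\gamma\lambda-2cx\mu-(x^2+\theta)\beta+O(\varepsilon).$$
The constraint $p^+=0$ therefore reads
$$\beta=-(\gamma\lambda+2cx\mu)\,\Pi+O(\varepsilon),\qquad\Pi=\frac1{x^2+\theta}.\tag{8}$$
Let $G_1,G_2$ be the fields of $\Sigma_n(H)$ given by $(\lambda,\mu)=(1,0)$ and $(0,1)$.

*Step 3: brackets.* Let $\mathcal M$ be the set of combinations, with regular coefficients, of $\partial_x,\partial_s,\partial_w,Y_0$ and the fields $\varepsilon Y$, where $Y$ is any rational field on $\mathcal C_{n-1}$. It is a Lie algebra, and $\varepsilon\mathcal M$ is an ideal of it. We write $\equiv$ for equality modulo $\varepsilon\mathcal M$.

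Call a field *vertical* if it is a combination of $\partial_w$ and the fields $\varepsilon Y$, with coefficients independent of $w$ and $\varepsilon$. Two vertical fields commute modulo $\varepsilon\mathcal M$.

Put $\Theta=x\partial_x+s\partial_s$, $U_1=s\partial_w$ and $U_{-1}=\varepsilon Y_2/(\alpha_4s)$. By (6)–(8),
$$G_1\equiv-\Theta+A_1,\qquad G_2\equiv\partial_x+Y_0+A_2,$$
with the vertical fields
$$A_1=-\gamma\Pi\,(U_1+U_{-1})+\frac\varepsilon sY_3,\qquad A_2=-2cx\Pi\,(U_1+U_{-1})+\frac{\varepsilon x}{s}Y_4 .$$

For vertical $A$, write $\Theta A=[\Theta,A]$ and $\partial_xA=[\partial_x,A]$. On terms proportional to $s^k$, the operator $\Theta$ acts as $x\partial_x+k$. Since $[-\Theta,\partial_x]=\partial_x$,
$$J:=[G_1,G_2]\equiv\partial_x-A_3,\qquad A_3=\Theta A_2+\partial_xA_1+[Y_0,A_1].$$
Consequently $[G_2,J]$ is vertical modulo $\varepsilon\mathcal M$, and
$$S:=[G_1,J]-J\equiv\Theta\big((\Theta+1)A_2+\partial_xA_1\big)+(\Theta+1)[Y_0,A_1].$$

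The terms in $Y_3$ and $Y_4$ contribute nothing to $S$, because $\Theta(x/s)=0$ and $(\Theta+1)(1/s)=0$. For the other terms we use
$$(x\partial_x+k+1)(x\Pi)=kx\Pi+2\theta x\Pi^2 .$$
The result is
$$S\equiv s\,h_1\,\partial_w+\frac{\varepsilon}{\alpha_4s}\Big(h_{-1}Y_2+2\gamma x^2\Pi^2\,[Y_0,Y_2]\Big),\tag{9}$$
where
$$h_k=(x\partial_x+k)\Big(-2kc\,x\Pi+2(\gamma-2c\theta)\,x\Pi^2\Big).$$
Since $c\ne0$ and $\theta\ne0$, for $k=\pm1$ the function in the last parentheses has a pole at $x^2=-\theta$. The operator $x\partial_x+k$ raises the order of this pole. Hence $h_1$ and $h_{-1}$ are nonzero. Both are odd in $x$.

*Step 4: the limit space.* The field $\Lambda=-G_1-xJ$ belongs to $E$ and is congruent to $s\partial_s$ plus a vertical field. Therefore
$$S+[\Lambda,S]\equiv2sh_1\partial_w,$$
and $E$ contains a field $W\equiv\partial_w$. Evaluating $W,J,\Lambda,G_2$ at $\varepsilon=0$ gives
$$\partial_w,\ \partial_x,\ \partial_s,\ Y_0\in E_0 .$$
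Thus $E_0$ contains the value at $\varepsilon=0$ of every element of $\mathcal M$. This yields the following rule.

> $(\ast)$ If an element of $E$ is congruent to a vertical field $h\partial_w+\varepsilon Y$, where $Y$ is tangent to $\mathcal C_{n-1}$ and may depend on $x,s$, then $Y\in E_0$.

Indeed, subtracting $hW$ and dividing by $\varepsilon$ gives an element of $E$ that lies in $Y+\mathcal M$.

Applying $(\ast)$ to (9) gives $Y_2+\rho\,[Y_0,Y_2]\in E_0$, where $\rho=2\gamma x^2\Pi^2/h_{-1}$ is odd in $x$. If $\rho\ne0$, then $\partial_x\rho\ne0$, and a bracket with $\partial_x$ shows that $[Y_0,Y_2]\in E_0$. Whether or not $\rho$ vanishes, we get $Y_2\in E_0$. Hence
$$\operatorname{Lie}(Y_0,Y_2)\subset E_0 .$$

*Step 5: induction step.* The fields $Y_0,Y_2$ span the towing velocities of the rear with $v^+=0$. Since $v=-6(\frac12V'+f')$, they span the projection of $\Sigma_{n-1}(\frac12)$ to $\mathcal C_{n-1}$. If $n\ge3$, they are full by the induction hypothesis, and Lemma 2 concludes.

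*Step 6: the case $n=2$.* The rear is one link, with front end $X'$ and direction $e'$. By (4),
$$v=\dot\Gamma,\qquad \dot e'=-\tfrac13\big(v-(e'\cdot v)e'\big),\qquad\text{where }\ \Gamma=-3(1+2\kappa)X'+(4\kappa-1)e' .$$
Use the coordinates $\Gamma$, $\omega=1/e'^+$ and $\xi=e'^0/e'^+$. The plane $v^+=0$ is spanned by
$$\partial_{\Gamma^0}-\tfrac13(\xi\partial_\omega+\omega\partial_\xi),\qquad\partial_{\Gamma^-}-\tfrac13\partial_\omega .$$
Their bracket is a nonzero multiple of $\partial_\xi$, and the bracket of $\partial_\xi$ with the first field is a nonzero multiple of $\partial_\omega$. So $\operatorname{Lie}(Y_0,Y_2)$ consists of all rear fields that annihilate $\Gamma^+$.

One direction remains. Since $v^+=\varepsilon a=\varepsilon(\lambda-x\mu)/s$, we have $G_1\Gamma^+=\varepsilon/s$ and $G_2\Gamma^+=-\varepsilon x/s$. It follows that
$$J\Gamma^+=O(\varepsilon^2),\qquad[G_2,J]\,\Gamma^+=\frac\varepsilon s+O(\varepsilon^2).$$
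Elements of $\varepsilon\mathcal M$ map $\Gamma^+$ to $O(\varepsilon^2)$, because $Y_0\Gamma^+=0$. Rule $(\ast)$ applied to $[G_2,J]$ thus gives $Y\in E_0$ with $Y\Gamma^+=1/s$. So $E_0$ contains every field, and Lemma 2 concludes. ∎

### C. Rank of the swimmer

**Lemma 3.** *Let an $SE(3)$-invariant foliation of a real manifold have codimension at most one. Then every rigid field is tangent to its leaves.*

*Proof.* Assume that the codimension is one, and let $I$ be a local first integral near a point $q$, with $dI\neq0$. For each rigid field $\xi$, invariance shows that $\xi I$ is a function of $I$. Hence the $\xi$ with $\xi I(q)=0$ form a subalgebra $\mathfrak h$ of $\mathfrak{se}(3)$, of codimension at most one.

The real algebra $\mathfrak{so}(3)$ has no two-dimensional subalgebra, so $\mathfrak h\supset\mathfrak{so}(3)$. Then $\mathfrak h\cap\mathbb R^3$ is a nonzero rotation-invariant subspace. Hence $\mathfrak h=\mathfrak{se}(3)$. ∎

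**Proposition 2.** *Suppose that Assumption 1 holds, and fix all parameters except $k^h_\parallel$. For $k^h_\parallel$ outside a finite set that does not contain $k^h_\perp$, there is an open dense $SE(3)$-invariant set $\mathcal G\subset\mathcal Q$ on which the Lie algebra of $F_1,F_2$ has constant rank, contains the rigid directions, and projects onto $T\mathcal Q'$.*

*Proof.* First let $k^h_\parallel=k^h_\perp$ and $H=rk^h_\perp$. A velocity lies in $\Delta'$ exactly when the flagellum has a towing velocity and $H\dot X+f=0$. Since $\dot X=V+r\dot e_0$, the last condition reads
$$rH\,\dot e_0=-p .$$
Let $W_p$ be the towing velocity of the flagellum with parameter $p$. It does not depend on $e_0$.

On the complexification $S^2_{\mathbb C}\times\mathcal C_N$ of $\mathcal Q'$, introduce coordinates $y,w$ by
$$e_0^0=y,\qquad e_0^-=\frac1\varepsilon-\frac{w}{rH},\qquad e_0^+=\frac{1-y^2}{2e_0^-}.$$
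The lifts of $\partial_y$ and $\partial_w$ to $\Delta'$ are regular. Their values at $\varepsilon=0$ are
$$\partial_y-rH\,W_{(1,0,0)},\qquad\partial_w+W_{(0,0,1)} .$$
Let $\varrho$ be the complex combination of rigid fields given by the infinitesimal rotation $(a^0,a^+,a^-)\mapsto(a^-,-a^0,0)$. The field $\varepsilon\varrho$ is regular, with value $\partial_y$ at $\varepsilon=0$. The limit space of $\Delta'\cup\{\varrho\}$ therefore contains $\partial_y$ and $\Sigma_N(H)$. By Proposition 1 and Lemma 2, the family $\Delta'\cup\{\varrho\}$ is full.

Real points are Zariski dense, so some determinant of brackets of this family is nonzero at a real point. At that point the determinant is a rational function of $k^h_\parallel$. It therefore stays nonzero outside a finite set of values, and we take $k^h_\parallel$ outside this set.

Since $\varrho$ preserves $\Delta'$,
$$\operatorname{Lie}(\Delta'\cup\{\varrho\})=\operatorname{Lie}(\Delta')+\operatorname{Span}(\varrho).$$
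Consider the set where the real Lie algebra of $\Delta'$ has maximal rank. It is open, dense and invariant, and on it this algebra defines a foliation of codimension at most one. By Lemma 3 the algebra contains the rigid directions there. Its complexification then contains $\varrho$, so the codimension is zero.

Finally, $\dim\mathcal Q=\dim\mathcal Q'+1$. So the Lie algebra of $\Delta$ has codimension at most one where its rank is maximal, and Lemma 3 applies again. Let $\mathcal G$ be the set of states at which both ranks are maximal. ∎

### D. Linear controllability of the shape

**Lemma 4.** *For all $N\ge1$ and all positive parameters, the shape system has a controllable linearization at the straight shape, both in the plane and in space.*

*Proof.* At a rest state, axial translation and spin decouple from the linearized system. What remains is two copies of the planar transverse system
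$$\mathsf M\dot y=-\mathsf Ky+u\,\mathsf b .$$
Here $y=(y_0,\dots,y_{N+1})$ lists the transverse displacements of $X,X_1,\dots,X_{N+1}$. The matrices $\mathsf M>0$ and $\mathsf K\ge0$ are symmetric, and $\mathsf b\cdot y=m(y_0-y_1)/r$. The kernel of $\mathsf K$ consists of the rigid displacements, and the shape is $y$ modulo this kernel. By the Hautus test, it suffices to show that a free motion $e^{-\nu t}y$ with $\nu>0$ and $y_0=y_1$ is zero.

Let $y(\sigma)$, $0\le\sigma\le L$, be the piecewise affine displacement of the flagellum, and put
$$Q(\sigma)=\int_\sigma^L(\sigma'-\sigma)\,y(\sigma')\,d\sigma' .$$
Then $Q''=y$ and $Q(L)=0$. The head does not rotate. With $h=rk^h_\perp/k_\perp$, the total force balance and the torque balance about $X$ give
$$Q'(0)=hy_1,\qquad Q(0)=rh\,y_1 .$$
The torque balance at a joint $\sigma_j$ says that the slope of $y$ jumps there by $(\nu k_\perp/k_{\rm el})\,Q(\sigma_j)$. The slope before the first joint is zero.

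We may assume $y_1\ge0$. If $y_1>0$, induction over the links shows that $Q,Q',y,y'$ are positive along the whole flagellum. This contradicts $Q(L)=0$. If $y_1=0$, the same induction gives $y=0$. ∎

### E. Proof of Theorem 3

**Lemma 5.** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal U\subset SE(3)$ be open and connected, let $g_0,g_1\in\mathcal U$, and let $\tau,\delta>0$. Some bounded control steers the rest state $g_0$ to the rest state $g_1$ in time $\tau$ within the open set*
$$\mathcal A=\{\text{pose}\in\mathcal U,\ \text{bending}<\delta\},$$
*and the endpoint map is a submersion at this control.*

*Proof.* By Lemma 4 and Theorem 2, every shape $\psi$ close to the straight one is reached from it in time $\tau/3$ by a small control $u^a$. It is brought back in time $\tau/3$ by a small control $u^b$, at which the shape endpoint map is a submersion.

Choose $\psi$ with $SE(3)\times\{\psi\}\subset\mathcal G$. Take it so close to straight that two trajectories stay in $\mathcal A$: that of $u^a$ starting at the rest state $g_0$, and that of $u^b$ ending at the rest state $g_1$. Let $a$ be the end of the first and $b$ the start of the second.

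Both points lie in the connected set $\mathcal U\times\{\psi\}$. By Proposition 2, this set is tangent to the foliation of $\mathcal A\cap\mathcal G$ defined by the Lie algebra of $F_1,F_2$. So it lies in one leaf $O$. Theorem 1 on $O$ gives a composition $\Phi$ of flows of $F_1,F_2$ with $\Phi(\mathbf t^*)=b$. The image of $d\Phi(\mathbf t^*)$ contains the rigid directions.

To include the drift, define
$$\Phi_\varepsilon(\mathbf t)=e^{t_kF_{i_k}+\frac\varepsilon kF_0}\circ\dots\circ e^{t_1F_{i_1}+\frac\varepsilon kF_0}(a).\tag{10}$$
This map is smooth near $(\varepsilon,\mathbf t)=(0,\mathbf t^*)$. For $\varepsilon>0$ it is the state reached by (2) in time $\varepsilon$, when $u_{i_j}=kt_j/\varepsilon$ on the $j$-th of $k$ equal intervals and the other control is zero.

Let $\Psi_\varepsilon(\mathbf t,u)$ be the state reached from $\Phi_\varepsilon(\mathbf t)$ by applying $u$ for a time $\tau/3$. The map $\Psi_0$ is a submersion at $(\mathbf t^*,u^b)$. Indeed, variations of $u$ give all shape directions. Variations of $\mathbf t$ give all rigid directions, because (2) commutes with rigid motions.

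By the implicit function theorem, for small $\varepsilon>0$ there is $(\mathbf t,u)$ near $(\mathbf t^*,u^b)$ at which $\Psi_\varepsilon$ equals the rest state $g_1$ and is still a submersion. By continuity the trajectory stays in $\mathcal A$. We apply the zero field for the remaining time $\tau/3-\varepsilon$. ∎

**Part 1.** Choose $0=\tau_0<\dots<\tau_n=T$ such that $g([\tau_i,\tau_{i+1}])$ lies in the open ball $\mathcal U_i$ of center $g(\tau_i)$ and radius $\delta/2$. Apply Lemma 5 on each interval and concatenate the controls. The resulting trajectory joins the rest states $g(0)$ and $g(T)$, with tracking error and bending less than $\delta$.

The endpoint map is a submersion at this control. By the implicit function theorem, nearby initial and final states are joined by controls that are nearby in $L^\infty$. These controls have a common bound $M$, and the strict inequalities persist.

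**Part 2.** The upper bound holds because the shape space is compact, so that $|\dot X|\le C'(1+|B|)$ for some constant $C'$.

For the lower bound, work on $\mathcal Q'$ with the laboratory components of $B$ as controls. Let $a$ be a point of the image of $\mathcal G$ with bending less than $\delta$, and let $b$ be its translate by a unit vector. These points lie in one component of the open set where the bending is less than $\delta$ and the Lie algebra of $\Delta'$ has full rank.

Apply Theorem 1 on this component, and then the implicit function theorem to the analogue of (10). For every small $\varepsilon>0$ we obtain a field with $|B|\le C_1/\varepsilon$ that steers $a$ to $b$ in time $\varepsilon$, with bending less than $\delta$. The constant $C_1$ does not depend on $\varepsilon$. By translation invariance, repeating this field periodically gives the mean speed $1/\varepsilon$. Taking $\varepsilon=C_1/M$ concludes. ∎

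### F. Proof of Theorem 4

In each case we construct a point $\Xi(q)$ that the control fields do not move. Along any trajectory we then have $\dot\Xi=d\Xi(F_0)$, so
$$|X(t)-X(0)|\le2\sup|\Xi-X|+t\,\sup|d\Xi(F_0)|.\tag{11}$$
In parts 1 and 2 the construction is the classical Goh transformation [12].

**Part 1.** In the plane the system is $\dot q=F_0+uF$, with a single control field $F$. By Lemma 4, the shape component of $F$ is nonzero at the straight shape. Choose a hypersurface of shapes through the straight one, transverse to $F$.

For $q$ with small bending, follow the flow of $F$ from $q$ to this hypersurface, and let $\Xi(q)$ be the position of the head there. The map $\Xi$ is smooth, commutes with planar rigid motions, and satisfies $d\Xi(F)=0$. Both $\Xi-X$ and $F_0$ vanish at the straight shape. Hence both suprema in (11) are $O(\delta)$.

**Part 2.** Let $\vartheta_j$ be the polar angle of $e_j$. Since $F=m\nabla\vartheta_0$, we can normalize a velocity along $F$ by $\dot\vartheta_0=1$. The flagellum has a towing velocity, and the force balance reads $rD_0(V+r\dot e_0)=-f$. The power dissipated by the flagellum is therefore
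$$f\cdot V=-f\cdot(rD_0)^{-1}f-r\,f\cdot\dot e_0\le\tfrac14k^h_\perp r^3 .$$
The first link alone dissipates at least $k_\perp l^3\dot\vartheta_1^2/12$. Thus
$$\dot\vartheta_1^2\le\frac{3k^h_\perp r^3}{k_\perp l^3}<1 .$$

So the derivative of $\vartheta_1-\vartheta_0$ along $F$ never vanishes, and by compactness it is bounded away from zero. Regard this angle as a real variable, and define $\Xi$ as in part 1 with the hypersurface $\vartheta_1-\vartheta_0=0$. The trajectory stays in the compact set of shapes $|\vartheta_1-\vartheta_0|\le\pi$, on which both suprema in (11) are finite.

**Part 3.** We use the normalization of Section A. In each of the three cases, towing velocities satisfy
$$f=aV+\sum_jc_j\dot e_j$$
with constants $a>0$ and $c_j$.

- For $N=1$ this is (4).
- For $\kappa=1$, $f$ is the sum of the velocities of the midpoints of the links.
- For $N=2$ and $\kappa=1/4$, (4) gives $f'=V'/4$, and then (3) gives $f=V/2-\dot e_1/6$.

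Since $H\dot X+f=0$ on $\Delta$, the control fields do not move the point
$$\Xi=\frac{HX+aX_1+\sum_jc_je_j}{H+a}.$$
The suprema in (11) are finite because the shape space is compact. ∎

## VI. Conclusions

A nearly straight magnetic head swimmer confined to a plane has a speed limit that does not depend on the field. In space, under Assumptions 1 and 2, the two components of the magnetic torque generate every rigid motion at generic shapes without help from elasticity. The top speed is then of the order of the field strength, and every continuous path of poses can be tracked in any time with arbitrarily small bending.

These results have limits. The bound $M$ in Theorem 3(1) is not explicit, and it depends on $T$, $\delta$, $N$ and the reference path. We therefore make no claim about experimental field strengths, a continuous flagellum, or small-time local controllability in space under a fixed bound on the field. The finite set in Assumption 2 is not explicit either, so the particular anisotropic head fitted in [1, Table I] is not certified. It remains open whether this set is empty, and whether there is a speed limit in space when $k_\perp=4k_\parallel$ and $N\ge3$.
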